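# Resilient Maximization over Matroids: An Approximation Trichotomy for Attack Classes Closed under Minors and Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient maximization, a designer selects an independent set of one matroid, and an attacker then deletes from it an independent set of a second matroid. Tzoumas, Jadbabaie, and Pappas gave guarantees when the attack matroid is uniform, or shares its partition with the design matroid. We study how far the attacker can be generalized. The attack matroid is known, while the objective and an arbitrary design matroid of rank $\alpha$ are given by oracles. Consider any class of attack matroids closed under minors and under expansions, which replicate the elements and scale the budgets. For modular objectives, we prove that the best ratio attainable with polynomially many queries is $1$, $\Theta(\alpha^{-1/2})$, or $0$. It is positive exactly when the matroids in the class have polynomially many connected flats. It is $1$ exactly when the class also omits some partition matroid. In the middle case, the best ratio for monotone submodular objectives is $\alpha^{-2/3}$, up to a factor $O((\log\alpha)^{2/3})$. The lower bounds are unconditional and allow randomization. The algorithms are deterministic, and run in polynomial time given the list of connected flats.

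## I. Introduction

The constraints on an attacker need not resemble those on a designer:

- (*Control*) *Sensor scheduling*: How should measurements be scheduled when bandwidth is limited per time step, but jamming is limited per channel?
- (*Robotics*) *Motion planning*: Where should robots move when each region has its own capacity to disable them?
- (*Optimization*) *Link selection*: Which links should be activated when every node hosts a jammer that can silence one incident link?

Each question has the form

$$\max_{A\in\mathcal I}\ \min_{B\subseteq A,\ B\in\mathcal I'} f(A\setminus B),\tag{1}$$

where $f$ is non-decreasing, and $\mathcal I$ and $\mathcal I'$ define a *design matroid* of rank $\alpha$ and an *attack matroid*.

Tzoumas, Jadbabaie, and Pappas [1] introduced eq. (1), building on work in which the attacker has a cardinality budget [2]–[4]. Their algorithm is exact for modular $f$, and has ratio $(1-c_f)^3$ for total curvature $c_f$. For submodular $f$, its curvature-free guarantee is of order $1/\alpha$ in the worst case. These results require the attack matroid to be uniform, or to have the same partition as the design matroid.

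Without that restriction, their algorithm can fail on three elements. Let $a,b,c$ have weights $2,1,1$, let the designer choose any two, and let the attacker delete $a$ together with one of $b,c$. The algorithm selects $a$ and one other element, and retains nothing. The set $\{b,c\}$ retains value $1$. We ask what *any* algorithm can guarantee once the restriction is lifted.

**Contributions.** We allow an arbitrary design matroid, accessed by independence queries.

- (*Classification*) Every class of attack matroids closed under minors and expansions falls into one row of the table below.
- (*Lower bounds*) From every attack matroid with many connected flats, we construct hard instances for its expansion. We also prove bounds with exponents $1/2$ and $2/3$ for partition attackers.
- (*Algorithms*) We match both exponents for all attackers with polynomially many connected flats. These algorithms need no closure assumption.

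| Attack class | Best ratio, modular $f$ | Best ratio, monotone submodular $f$ |
|---|---|---|
| Polynomially many connected flats, some partition matroid omitted | $1$ | at least $1/(10\sqrt\alpha)$ |
| Polynomially many connected flats, all partition matroids included | $\Theta(\alpha^{-1/2})$ | between $\Omega(\alpha^{-2/3})$ and $O((\log\alpha/\alpha)^{2/3})$ |
| Superpolynomially many connected flats | $0$ | $0$ |

The ratios refer to algorithms that make polynomially many queries. Uniform, partition, and transversal matroids are the three examples of design constraints in [1]. When given to the attacker, they exhibit the three behaviors, respectively.

The closest earlier lower bounds that we know concern attack matroids that are direct sums of circuits. With circuits of size two and unit weights, eq. (1) is matroid parity. Its exact solution needs exponentially many queries [5], and the query cost of its approximation schemes is studied in [6]. With longer circuits, eq. (1) contains set packing, where a square-root threshold is known [7]. Our bounds for partition attackers need no complexity assumption, and the modular one is tight up to a constant.

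We use several existing ideas. The split into small and large sets comes from set packing [7], thresholding from robust linear optimization [8], and comparison with singleton weights from curvature analysis [9]. Our submodular algorithm calls the allocation algorithm of Bamas et al. [10]. The partition lower bounds adapt the quadratic perturbation of Feige, Mirrokni, and Vondrák [11] and the hidden-set rank functions of [12], [13]. Expansions are due to Bonin and Long [14].

**Organization of the rest of the paper.** Section II states the problem, Section III the algorithms, and Section IV the theorems. Section V treats examples, and Section VI concludes. The proofs are in the appendices.

**Notation.** The ground set $V$ has $n$ elements. We write $[m]=\{1,\dots,m\}$, $f(v)=f(\{v\})$, and $f(X\mid Y)=f(X\cup Y)-f(Y)$. Logarithms are in base two. Matroid terminology follows [15].

## II. Resilient Maximization against Arbitrary Matroid Attacks

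Let $M=(V,\mathcal I)$ be the design matroid, with rank function $r$ and rank $\alpha\ge1$. We call its independent sets *feasible*. Let $N=(V,\mathcal I')$ be the attack matroid, with rank function $\rho$, closure $\operatorname{cl}$, and set of loops $\Lambda$. The *nullity*

$$\nu(X)=|X|-\rho(X)$$

is the least number of elements of $X$ that survive an attack.

**Definition 1 (Cyclic and connected flats).** A flat of $N$ is *cyclic* if it is a union of circuits. A *connected flat* is either a singleton loop, or a set $F\subseteq V\setminus\Lambda$ such that $|F|\ge2$, the restriction $N|F$ is connected, and $F\cup\Lambda$ is a flat. We write $\operatorname{con}(N)$ for the number of connected flats.

**Definition 2 (Expansion [14]).** The *$t$-expansion* $N^t$ is the matroid on $V\times[t]$ in which $B$ is independent if and only if $|B\cap(X\times[t])|\le t\rho(X)$ for all $X\subseteq V$.

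Thus, an expansion replaces each sensor by $t$ sensors and multiplies all attack budgets by $t$. A minor describes the attacker after some sensors are withdrawn and part of its budget is spent. A *partition matroid* is a direct sum of uniform matroids.

**Problem 1.** Given $M$, $N$, and a non-decreasing $f$ with $f(\emptyset)=0$, find a feasible set $A$ that maximizes

$$R_f(A)=\min\{f(A\setminus B):B\subseteq A,\ B\in\mathcal I'\}.$$

We call $R_f(A)$ the *value* of $A$, and denote the optimal value by $f^\star$.

A *query* is an independence test in $M$ or an evaluation of $f$. An algorithm has *ratio* $\gamma$ if, on every instance, it returns a feasible set of value at least $\gamma f^\star$ with probability at least $1/2$.

Our lower bounds allow complete knowledge of $N$ and unlimited computation. Our algorithms use a rank oracle for $N$ and a list $\mathcal G$ of subsets of $V$ that includes all connected flats.

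## III. Algorithms for Problem 1

### A. Intuition behind the algorithms

To guarantee survivors, the designer must select more than $\rho(F)$ elements from some connected flat $F$. Algorithm 1 treats small and large flats separately. Small flats can be packed greedily. The large flats used by an optimal solution lie on few chains, and the best chain can be computed exactly.

For submodular objectives, the survivors must also not be redundant. Call $S$ *$\lambda$-spread* for a function $g$ if $g(X)\ge\lambda|X|$ for all $X\subseteq S$. Algorithm 2 packs spread sets of high nullity.

### B. Description of steps in Algorithm 1

1. Let $\lambda_1>\dots>\lambda_L$ be the distinct positive singleton values of $f$, and let $\lambda_{L+1}=0$. Put $\delta_j=\lambda_j-\lambda_{j+1}$ and $V_j=\{v:f(v)\ge\lambda_j\}$.
2. Find a chain $G_1\subseteq\dots\subseteq G_L$ in $\mathcal G\cup\{\emptyset\}$ that maximizes
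$$\Phi=\sum_j\delta_j\,[\,r(G_j\cap V_j)-\rho(G_j)\,].$$
Starting from $A_1=\emptyset$, extend $A_1$ to an $M$-basis of $G_j\cap V_j$ for $j=1,\dots,L$ in turn.
3. Start from $A_2=\emptyset$, and run phases $j=1,\dots,L$. In phase $j$, repeat the following while possible: choose $F\in\mathcal G$ with $\rho(F)+1\le\sqrt\alpha$, and add a batch of $\rho(F)+1$ new elements of $F\cap V_j$ that keeps $A_2$ feasible.
4. Return the set $A\in\{A_1,A_2\}$ with the larger $\sum_j\delta_j\nu(A\cap V_j)$.

### C. Description of steps in Algorithm 2

The subroutine $\mathrm{Spread}(M',g,\lambda,p)$, given in Lemma 3, either fails or returns an $M'$-independent set of size $p$ that is $(\lambda/6)$-spread for $g$. It succeeds whenever some $M'$-independent set of size $p$ is $\lambda$-spread. We also use the function

$$f_\tau(X)=\min_{Y\subseteq X}\{f(Y)+\tau|X\setminus Y|\}.$$

1. Find the largest singleton value $\theta$ such that $r(\{v\in F:f(v)\ge\theta\})>\rho(F)$ for some $F\in\mathcal G$. If there is none, or $\theta=0$, return $\emptyset$. Otherwise, record a feasible set of $\rho(F)+1$ such elements, with score $\theta$.
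2. For each $\tau=2^i\theta/(2\alpha)$, where $i=0,\dots,\lfloor\log\alpha\rfloor$, start from $A=\emptyset$ and repeat:
   - For all $F\in\mathcal G$ and all integers $\rho(F)<p\le\alpha$, call $\mathrm{Spread}\big((M/A)|(F\setminus A),\,f_\tau(\cdot\mid A),\,\tau/2,\,p\big)$.
   - For each returned set $S$, record $A\cup S$ with score $\tau\nu(A\cup S)/12$.
   - If all calls fail, move to the next $\tau$. Otherwise, add to $A$ a returned set that maximizes $\nu(S)/|S|$.
3. Return the recorded set with the highest score.

## IV. Performance Guarantees and Their Limits

### A. Total curvature

**Definition 3 (Total curvature [16]).** The total curvature $c_f$ is the least $c\in[0,1]$ such that $f(v\mid X)\ge(1-c)f(v\mid Y)$ for all $v$ and all $X,Y\subseteq V\setminus\{v\}$.

Modular functions have $c_f=0$.

### B. Performance analysis for Algorithms 1 and 2

**Theorem 1 (Performance of the algorithms).** *Let $M$ and $N$ be arbitrary matroids, and let $\mathcal G$ contain all connected flats of $N$.*

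1. *Algorithm 1 has ratio $\gamma(1-c_f)^2$, and ratio $\gamma(1-c_f)$ if $f$ is submodular. Here $\gamma=1/(2\sqrt\alpha)$ in general, and $\gamma=1$ if $\mathcal G$ also contains all cyclic flats.*
2. *If $f$ is submodular, Algorithm 2 has ratio $1/(14\alpha^{2/3})$. If $\mathcal G$ also contains all cyclic flats, it has ratio $1/(10\sqrt\alpha)$.*
3. *Both algorithms are deterministic, and run in time polynomial in $n$ and $|\mathcal G|$.*

### C. Lower bounds for Problem 1

**Theorem 2 (Query lower bounds).**

1. *Let $N$ be any matroid on $n$ elements with $\operatorname{con}(N)>n$, and let $t\ge n^3$. Take the attack matroid $N^t$ and the objective $f(X)=|X|$. For every algorithm that makes at most $Q$ queries, there is a design matroid with $f^\star>0$ on which it returns a feasible set of positive value with probability at most*
$$\frac{(Q+1)\,n}{\operatorname{con}(N)-n}.$$
2. *For every integer $d\ge1$ there is a constant $C_d$ with the following property. For every algorithm that makes at most $n^d$ queries, there are instances with a partition attack matroid and arbitrarily large $\alpha$ on which, with probability greater than $1/2$, its output is infeasible or has value at most:*
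   - *(a) $C_d\,\alpha^{-1/2}f^\star$, on instances where $f(X)=|X|$;*
   - *(b) $C_d\,(\log\alpha/\alpha)^{2/3}f^\star$, on instances where $f$ is a matroid rank function.*

### D. Classification of attack classes

A class $\mathcal K$ has *few connected flats* if $\operatorname{con}(N)$ is bounded over $N\in\mathcal K$ by a polynomial in the number of elements.

**Theorem 3 (Trichotomy).** *Let $\mathcal K$ be a class of matroids closed under isomorphism, minors, and expansions. Consider Problem 1 with $N\in\mathcal K$, arbitrary $M$, and polynomially many queries. Exactly one of the following cases applies.*

1. *The class has few connected flats and omits some partition matroid. Then modular objectives can be maximized exactly, and submodular objectives with ratio $1/(10\sqrt\alpha)$.*
2. *The class has few connected flats and contains all partition matroids. Then the best ratio is $\Theta(\alpha^{-1/2})$ for modular objectives. For submodular objectives, it lies between $\Omega(\alpha^{-2/3})$ and $O((\log\alpha/\alpha)^{2/3})$. The upper bounds are meant in the sense of Theorem 2.*
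3. *The class does not have few connected flats. Then no algorithm has a positive ratio, even for $f(X)=|X|$, and even if the ratio may depend on $n$ and $\alpha$. This case does not need closure under minors.*

*In cases 1 and 2, the algorithms run in polynomial time given the connected flats.*

**Bounded curvature.** Fix $c<1$. Theorem 1 loses only a constant factor on objectives with $c_f\le c$, and these include the modular objectives. Their best ratio is therefore $\Theta(1)$, $\Theta(\alpha^{-1/2})$, or $0$ in the three cases. So a guarantee that depends on curvature alone, as in [1], extends to case 1 and no further.

**The exponent $2/3$.** Two losses multiply in Theorem 2(2b). The design matroid hides which parts can be filled simultaneously. The objective hides the parts in which the survivors can be made redundant. Up to logarithms, each costs a factor $\alpha^{1/3}$.

## V. Examples of Attack Models

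**Uniform attackers.** These matroids have at most $n$ connected flats, and do not include the direct sum of two parallel pairs. They fall into case 1.

**Partition attackers.** These also have at most $n$ connected flats, and fall into case 2. This is consistent with the same-partition result of [1], which restricts the design matroid as well.

The modular loss also appears for two explicit partitions, by the standard set packing reduction [7]. Given a graph on $[p]$, take $V=[p]^2$ with unit weights. The attacker may delete $p-1$ elements from each row. For each edge $ij$, the designer may select at most one of $(i,j)$ and $(j,i)$. The value of a feasible set is its number of full rows, so $f^\star$ is the graph's independence number. Since $\alpha\le p^2$, attaining ratio $\alpha^{-1/2+\varepsilon}$ is NP-hard for every fixed $\varepsilon\in(0,1/2)$ [17].

**Transversal attackers.** Let $V$ be the edges of a complete graph on $p$ vertices, and let each vertex delete one incident edge. The edges within any set of at least four vertices form a flat. This flat is connected, because any five edges of a $K_4$ form a circuit. Hence there are $2^{\Omega(p)}$ connected flats on fewer than $p^2$ elements. Transversal matroids are closed under expansions [14, Corollary 3.12], so case 3 applies.

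**The role of expansions.** Closure under minors alone does not give a trichotomy. Consider the minors of direct sums of parallel pairs. Their connected flats have rank at most one. The packing analysis in Appendix C, with $\sqrt\alpha$ replaced by $2$, then gives ratio $1/2$ for modular objectives. Yet exact optimization contains matroid parity, and needs exponentially many queries [5].

## VI. Concluding Remarks & Future Work

For attack classes closed under minors and expansions, connected flats decide whether any resilience can be guaranteed with polynomially many queries. Partition matroids decide whether a guarantee can depend on curvature alone.

We have not closed the logarithmic gap in case 2. We also make no optimality claim for the curvature factors in Theorem 1, or for the submodular ratio in case 1. A further question is to classify minor-closed classes that are not closed under expansions.

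## Appendix A. Notation

Fix an optimal solution $A^\star$. A *dependent component* of $X\subseteq V$ is a connected component $K$ of $N|X$ with $\nu(K)>0$. Put $\overline K=K$ if $K$ is a singleton loop, and $\overline K=\operatorname{cl}(K)\setminus\Lambda$ otherwise. Let $X^\circ$ be the union of the dependent components of $X$, which is also the union of the circuits in $X$.

For distinct $a,b\notin X$, the corresponding *second difference* of $g$ is

$$g(X\cup\{a,b\})+g(X)-g(X\cup\{a\})-g(X\cup\{b\}).$$

A function is submodular if and only if all its second differences are non-positive. A *polymatroid function* is non-decreasing, submodular, and zero on $\emptyset$.

## Appendix B. Preliminary Lemmas

**Lemma 1.**

1. *The function $\nu$ is non-decreasing and superadditive on disjoint sets. Deleting an element decreases it by at most one. For all $X$ and $F$, we have $\nu(X)\ge|X\cap F|-\rho(F)$.*
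2. *We have $\nu(X)=\nu(X^\circ)=\sum_K\nu(K)$, summed over the dependent components of $X$. The set $\operatorname{cl}(X^\circ)$ is a cyclic flat, and each $\overline K$ is a connected flat of rank $\rho(K)$. The maps $X\mapsto\operatorname{cl}(X^\circ)$ and $K\mapsto\overline K$ preserve inclusion.*
3. *For $w(X)=\sum_{v\in X}f(v)$, we have $R_w(A)=\sum_j\delta_j\nu(A\cap V_j)$.*

*Proof of Lemma 1.* Part 1 follows from the rank axioms. For part 2, rank is additive over components. Each element of $\operatorname{cl}(Y)\setminus Y$ lies on a circuit whose other elements are in $Y$. Thus the closure of a union of circuits is cyclic, and adding the non-loops of its closure to a connected set keeps it connected. Both maps preserve inclusion because closure does. For part 3, the greedy algorithm shows that a heaviest $N$-independent subset of $A$ has weight $\sum_j\delta_j\rho(A\cap V_j)$. ∎

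**Lemma 2.** *Let $g$ be a polymatroid function, and let $T$ be a maximal subset of $S$ with $g(T)\le\lambda|T|$. Then $S\setminus T$ is $\lambda$-spread for $g$.*

*Proof of Lemma 2.* For non-empty $X\subseteq S\setminus T$, submodularity and maximality give $g(X)\ge g(X\cup T)-g(T)>\lambda|X|$. ∎

**Lemma 3.** *For a matroid $M'$ and a polymatroid function $g$ on $E\subseteq V$, and for $\lambda>0$, the subroutine $\mathrm{Spread}(M',g,\lambda,p)$ can be implemented in polynomial time.*

*Proof of Lemma 3.* We use the following case of [10, Theorem 4]. Suppose we are given value oracles for two integer polymatroids on $E$, and two positive values $v_1,v_2$. The task is to choose integer bases $x_1,x_2$ of these polymatroids that maximize

$$\min_{e\in E}\ [\,v_1x_1(e)+v_2x_2(e)\,].$$

For every fixed $\varepsilon>0$, this has a polynomial-time $(4+\varepsilon)$-approximation. We take $\varepsilon=1$.

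If $M'$ has rank less than $p$, fail. Otherwise, let the first polymatroid be the dual of the truncation of $M'$ to rank $p$, with $v_1=60n$. Let $v_2=1$, and define the second polymatroid by

$$\tilde g(X)=\Big\lfloor\frac{60n}{\lambda}\min\{g(X),\lambda n\}\Big\rfloor+|X|(2n-|X|).$$

Both terms are non-decreasing. The second differences of the first are less than $2$, and those of the second equal $-2$. Hence $\tilde g$ is an integer polymatroid function, with values $O(n^2)$.

Run the approximation algorithm, and fail if its value is below $12n$. Otherwise, return $S=\{e:x_1(e)=0\}$, which is independent of size $p$. For every $X\subseteq S$,

$$12n|X|\le x_2(X)\le\tilde g(X)\le\frac{60n}{\lambda}g(X)+2n|X|.$$

So $S$ is $(\lambda/6)$-spread.

Finally, suppose $O$ is an independent $\lambda$-spread set of size $p$. Then $E\setminus O$ is a base of the first polymatroid, and $60n\cdot\mathbf 1_O$ extends to an integer base of the second. The optimum is at least $60n$, so the subroutine does not fail. ∎

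**Lemma 4.** *Let a ground set be partitioned into blocks $(W_i)_{i\in U}$, and write $W_J=\bigcup_{i\in J}W_i$. For every submodular $g:2^U\to\mathbb Z$, the sets $A$ satisfying*

$$|A\cap W_J|\le\max\{g(J),0\}\quad\text{for all }J\subseteq U\tag{2}$$

*form a matroid $M[g]$.*

*Moreover, let $g_0$ be a fixed such function, and let $g\ge g_0$ be a random one with $\Pr[g(J)\ne g_0(J)]\le\varepsilon$ for every $J$. Then $M[g]$ and $M[g_0]$ answer any fixed independence query differently with probability at most $\varepsilon$.*

*Proof of Lemma 4.* Define $\hat g(X)=\min\{g(J):X\subseteq W_J\}$. This function is non-decreasing. It is also submodular: if $J,J'$ attain the minima for $X,X'$, then $J\cup J'$ and $J\cap J'$ are admissible for $X\cup X'$ and $X\cap X'$.

For any non-decreasing, integer-valued submodular $\hat g$, the sets $A$ with $|X|\le\hat g(X)$ for all non-empty $X\subseteq A$ form a matroid. This is the Edmonds–Rota theorem [15, Section 11.1], which does not require $\hat g(\emptyset)=0$. Here its condition says that $|A\cap W_J|\le g(J)$ whenever $A\cap W_J\neq\emptyset$, which is eq. (2).

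For the second claim, a set independent in $M[g_0]$ stays independent in $M[g]$. A dependent set violates eq. (2) for some fixed $J$, and stays dependent if $g(J)=g_0(J)$. ∎

**Lemma 5.** *Fix an attack matroid, a reference instance $(M_0,f_0)$, and a random instance $(M,f)$. Suppose the two instances answer each fixed query differently with probability at most $\varepsilon$. Run an algorithm that makes at most $Q$ queries on both, using the same random bits, and let $A_0$ be its reference output.*

*Then $A_0$ is stochastically independent of $(M,f)$. With probability at least $1-(Q+1)\varepsilon$, the output on $(M,f)$ is also $A_0$, and it is feasible in $M$ only if it is feasible in $M_0$.*

*Proof of Lemma 5.* The reference run depends only on the random bits. Fix these, and take a union bound over its queries and one additional query for the feasibility of $A_0$. ∎

## Appendix C. Proof of Theorem 1

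### A. Proof of part 1 (Algorithm 1)

Let $w$ be as in Lemma 1. We first show that the output $A$ satisfies $R_w(A)\ge\gamma R_w(A^\star)$. Let $\Phi^\star$ be the maximum in step 2. Since $|A_1\cap G_j\cap V_j|=r(G_j\cap V_j)$, Lemma 1 gives

$$R_w(A_1)\ge\Phi^\star.\tag{3}$$

*The case of all cyclic flats.* The cyclic flats $G_j=\operatorname{cl}((A^\star\cap V_j)^\circ)$ form a chain. As $A^\star$ is feasible, $r(G_j\cap V_j)-\rho(G_j)\ge\nu(A^\star\cap V_j)$. Hence $\Phi^\star\ge R_w(A^\star)$, and the claim holds with $\gamma=1$.

For the general case, call a dependent component $K$ of $A^\star\cap V_j$ *small* if $\rho(K)+1\le\sqrt\alpha$, and *large* otherwise. Let $a_j$ and $b_j$ be the total nullities of the small and the large components at level $j$. Then $R_w(A^\star)=\sum_j\delta_j(a_j+b_j)$.

*Small components.* Let $P$ be the set $A_2$ at the end of phase $j$, and let $h$ be its number of batches. Then $P\subseteq V_j$, $|P|\le h\sqrt\alpha$, and $\nu(P)\ge h$.

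For each small component $K$ at level $j$, no further batch from $\overline K\cap V_j$ can be added. Therefore $r(K\mid P)\le\rho(K)$. The union of these components is feasible, so submodularity of $r$ gives

$$\sum_K|K|\le|P|+\sum_Kr(K\mid P)\le h\sqrt\alpha+\sum_K\rho(K).$$

Thus $a_j\le\sqrt\alpha\,\nu(A_2\cap V_j)$, and

$$\sum_j\delta_ja_j\le\sqrt\alpha\,R_w(A_2).\tag{4}$$

*Large components.* A large component at one level lies inside a large component at each later level. So the large components, over all levels, are pairwise nested or disjoint. The minimal ones are disjoint subsets of $A^\star$ with more than $\sqrt\alpha$ elements each. Hence there are at most $\sqrt\alpha$ of them.

Each minimal one, $K_0$, defines a chain. Put $G_j=\overline K$ if $K_0$ lies in a dependent component $K$ at level $j$, and put $G_j=\emptyset$ otherwise. The $j$-th term of $\Phi$ is at least $\delta_j\nu(K)$ in the first case, and is zero in the second. Every large component contains a minimal one, and so is represented at its level in some chain. Summing over the chains gives

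$$\sum_j\delta_jb_j\le\sqrt\alpha\,\Phi^\star.\tag{5}$$

Eqs. (3)–(5) prove the claim with $\gamma=1/(2\sqrt\alpha)$.

*Passing from $w$ to $f$.* Summing the inequalities of Definition 3 over the elements of $X$ gives $f(X)\ge(1-c_f)w(X)$ and $w(X)\ge(1-c_f)f(X)$. Therefore

$$R_f(A)\ge(1-c_f)\gamma R_w(A^\star)\ge(1-c_f)^2\gamma f^\star.$$

If $f$ is submodular, then $w\ge f$, which saves one factor $1-c_f$. ∎

### B. Proof of part 2 (Algorithm 2)

*The threshold $\theta$.* Suppose a feasible set has a dependent component $K$. Then $F=\overline K$ and the value $\min_{v\in K}f(v)$ pass the test in step 1. So if $\theta$ does not exist, every feasible set can be deleted entirely, and $f^\star=0$.

If $\theta$ exists, the same argument shows that $H=\{v\in A^\star:f(v)>\theta\}$ is $N$-independent. For any $Y\subseteq A^\star$, the attacker can therefore delete an $N$-basis of $A^\star\setminus Y$ that contains $H\setminus Y$. This leaves $Y$ and $\nu(A^\star\setminus Y)$ elements of singleton value at most $\theta$. Hence

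$$f^\star\le f(Y)+\theta\,\nu(A^\star\setminus Y).\tag{6}$$

In particular, $f^\star\le\alpha\theta$, so we may assume $\theta>0$. The set recorded in step 1 is $N$-dependent, and has value at least $\theta$. Thus $\theta\le f^\star\le\alpha\theta$.

*Scores are lower bounds on values.* The function $f_\tau$ is a polymatroid function [18, Chapter 44], and $f_\tau(X)\le\min\{f(X),\tau|X|\}$. Suppose $A$ is $(\tau/12)$-spread for $f_\tau$, and $S$ is returned by a call. For $X\subseteq A\cup S$,

$$f_\tau(X)\ge f_\tau(X\cap A)+f_\tau(X\cap S\mid A)\ge\tau|X|/12.$$

By induction, every set recorded in step 2 is feasible and $(\tau/12)$-spread for $f$. Every attack leaves at least as many elements as its nullity, so its value is at least its score.

*A spread part of the optimum.* Fix the value of $\tau$ in step 2 with

$$\frac{f^\star}{4\alpha}<\tau\le\frac{f^\star}{2\alpha}.$$

Lemma 2 gives $Y\subseteq A^\star$ with $f(Y)\le\tau\alpha\le f^\star/2$ such that $O=A^\star\setminus Y$ is $\tau$-spread for $f$. Consequently $f_\tau(X)=\tau|X|$ for all $X\subseteq O$. By eq. (6),

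$$\mu:=\nu(O)\ge\frac{f^\star}{2\theta}.$$

*Progress of the packing.* Consider a round with $|A|\le\mu/6$, and put $g=f_\tau(\cdot\mid A)$. Lemma 2 gives $T\subseteq O$ with $g(T)\le\tau|T|/2$ such that $O\setminus T$ is $(\tau/2)$-spread for $g$. In particular, $O\setminus T$ is disjoint from $A$. Also,

$$\tau|T|=f_\tau(T)\le f_\tau(A)+g(T)\le\tau|A|+\tau|T|/2,$$

so $|T|\le2|A|$.

By matroid augmentation, deleting at most $|A|$ further elements from $O\setminus T$ leaves a set $O'$ with $A\cup O'$ feasible. Then $\nu(O')\ge\mu-3|A|\ge\mu/2$. Since $|O'|\le\alpha$, some dependent component $K$ of $O'$ has $\nu(K)/|K|\ge\mu/(2\alpha)$. The call with $F=\overline K$ and $p=|K|$ succeeds, and its output has nullity at least $\nu(K)$.

So the algorithm adds sets with $\nu(S)/|S|\ge\mu/(2\alpha)$ until $|A|>\mu/6$. At that point, superadditivity gives $\nu(A)\ge\mu^2/(12\alpha)$. The corresponding score is at least

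$$\frac{\tau\mu^2}{144\alpha}\ge\frac{(f^\star)^3}{2304\,\alpha^2\theta^2}=:z.$$

The best score is therefore at least $\max\{\theta,z\}\ge(\theta^2z)^{1/3}\ge f^\star/(14\alpha^{2/3})$.

*The case of all cyclic flats.* In the first round for this $\tau$, the call with $F=\operatorname{cl}(O^\circ)$ and $p=|O^\circ|$ succeeds. Its output has nullity at least $\mu$, and score at least $z'=(f^\star)^2/(96\alpha\theta)$. The best score is at least $\sqrt{\theta z'}\ge f^\star/(10\sqrt\alpha)$. ∎

### C. Proof of part 3 (running time)

Step 2 of Algorithm 1 is a longest-path computation in a graph with $L\le n$ layers, each with at most $|\mathcal G|+1$ nodes. Step 3 adds at most $n$ batches, and a batch from a given $F$ can be found greedily if one exists.

Algorithm 2 has at most $\alpha+1$ rounds for each $\tau$, with at most $\alpha|\mathcal G|$ calls per round. Each evaluation of $f_\tau$ is a submodular minimization, which takes strongly polynomial time [18, Chapter 45]. Lemma 3 completes the proof. ∎

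## Appendix D. Proof of Theorem 2

In each part we bound the success probability on a random instance. Averaging then gives a fixed instance with the same bound.

### A. Proof of part 1 (many connected flats)

At most $n$ connected flats are loops. Hence, for some $s\ge2$, the family $\mathcal H$ of connected flats of size $s$ satisfies $|\mathcal H|\ge(\operatorname{con}(N)-n)/n$.

Make all elements of $\Lambda\times[t]$ loops of the design matroids. On the remaining elements, use the blocks $W_v=\{v\}\times[t]$ for $v\in U=V\setminus\Lambda$. For $J\subseteq U$ and $Z\in\mathcal H$, define

$$g_0(J)=t\rho(J)-(|J|-s)^2,\qquad g_Z(J)=g_0(J)+\mathbf 1[J=Z].$$

The second differences of $g_0$ are at most $-2$, so both functions are submodular. Since $g_0\le t\rho$, every feasible set of $M[g_0]$ is independent in $N^t$, and has value zero.

We next construct a feasible set of $M[g_Z]$ with positive value. Write $Z=\{v_1,\dots,v_s\}$, and put $v_{s+1}=v_1$. As $Z$ is connected, some circuit $C_i\subseteq Z$ contains both $v_i$ and $v_{i+1}$. Extend $C_i\setminus\{v_i\}$ to an $N$-basis $B_i$ of $Z$. Replacing $v_{i+1}$ by $v_i$ in $B_i$ gives another basis.

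Every non-empty $Y\subsetneq Z$ has an index $i$ with $v_i\in Y$ and $v_{i+1}\notin Y$. For that index, the replacement shows that $|B_i\cap Y|\le\rho(Y)-1$.

Since $t\ge n^3$, we can form a list of $t$ bases of $Z$ in which each $B_i$ occurs at least $n^2$ times. Let $a$ be the sum of their indicator vectors, with the coordinate $v_1$ increased by one. Then

$$a(Z)=t\rho(Z)+1,\qquad a(Y)\le t\rho(Y)-n^2+1\quad\text{for }\emptyset\ne Y\subsetneq Z.$$

In particular, $a_v\le t$. Let $A$ consist of $a_v$ elements of $W_v$ for each $v\in Z$. To check eq. (2), let $J$ meet $Z$, so that $(|J|-s)^2\le n^2-1$. There are three cases.

- If $J\cap Z\ne Z$, then $g_Z(J)\ge t\rho(J\cap Z)-n^2+1\ge a(J\cap Z)$.
- If $J=Z$, then $g_Z(J)=a(Z)$.
- If $J\supsetneq Z$, then $\rho(J)\ge\rho(Z)+1$, because $Z\cup\Lambda$ is a flat. Hence $g_Z(J)\ge t\rho(Z)+t-n^2+1\ge a(Z)$.

Thus $A$ is feasible in $M[g_Z]$. It is dependent in $N^t$, because $|A\cap W_Z|>t\rho(Z)$. So $f^\star>0$.

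Now draw $Z$ uniformly from $\mathcal H$. Lemmas 4 and 5 apply with reference matroid $M[g_0]$ and $\varepsilon=1/|\mathcal H|$. The algorithm therefore returns a feasible set of positive value with probability at most $(Q+1)/|\mathcal H|$. ∎

### B. Proof of part 2 (partition attackers)

Put $s=6d+1$, and let $k\ge6s$ be a large integer. The integer $q\in[1,k^2]$ will be chosen separately for (a) and (b). Set

$$m=2k^3,\qquad b=4kq,\qquad u=2sq.$$

The ground set has $m$ parts $W_1,\dots,W_m$, each of size $b+u$. The attacker may delete $b$ elements from each part. Since $n\le9k^6$,

$$(n^d+1)\,k^{-s}\to0\quad\text{as }k\to\infty.\tag{7}$$

*The design matroids.* Let $\eta(x)=\max\{x,0\}^2$, and define the concave function

$$\psi(j)=\begin{cases}j(4k+4s-j),&j\le2k+2s,\\ (2k+2s)^2,&j>2k+2s.\end{cases}$$

Draw a uniformly random $k$-subset $Z$ of $[m]$. For $J\subseteq[m]$, put

$$g_0(J)=q\,\psi(|J|),\qquad g_Z(J)=g_0(J)+q\,\eta\big(|J\cap Z|-|J\setminus Z|-s\big).$$

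We establish four properties.

*(i) The function $g_Z$ is submodular and non-decreasing.* The $\eta$-term vanishes on sets of size at least $2k$. So second differences based at such sets are non-positive. At a smaller set, $g_0$ has second difference $-2q$. The $\eta$-term has second difference $\pm q[\eta(x+1)-2\eta(x)+\eta(x-1)]$ for some integer $x$, which is at most $2q$. This proves submodularity. All sets of size $m-1$ or $m$ have the same value, so all marginal values are non-negative.

*(ii) The set $W_Z$ is feasible in $M[g_Z]$.* Let $x=|J\cap Z|$. Since $x^2-\eta(x-s)\le2sx$,

$$g_Z(J)\ge g_Z(J\cap Z)\ge qx(4k+2s)=|W_Z\cap W_J|.$$

The rank of $M[g_Z]$ therefore satisfies

$$4qk^2\le\alpha\le q(2k+2s)^2\le6qk^2.\tag{8}$$

*(iii) Feasible sets of $M[g_0]$ exceed few budgets.* For such a set $A$, let $J(A)=\{i:|A\cap W_i|>b\}$ and $j=|J(A)|$. Then

$$0\le\nu(A)=|A\cap W_{J(A)}|-bj\le q\,[\psi(j)-4kj].$$

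The bracket equals $j(4s-j)$ for $j\le2k+2s$, and is negative for larger $j$. Hence

$$|J(A)|\le4s,\qquad\nu(A)\le4s^2q.\tag{9}$$

*(iv) A fixed query distinguishes $M[g_Z]$ from $M[g_0]$ with probability at most $k^{-s}$.* The inequality $g_Z(J)\ne g_0(J)$ requires $|J|<2k$ and $|J\cap Z|\ge s$. For fixed $J$, this has probability at most $(2k)^s(k/m)^s=k^{-s}$. Lemma 4 gives the claim.

**Proof of (a).** Take $q=1$ and $f(X)=|X|$, so that $R_f=\nu$. By (ii), $f^\star\ge ku=2sk$. By (iv), Lemma 5, and eqs. (7) and (9), with probability $1-o(1)$ the output is infeasible or has value at most $4s^2$. By eq. (8),

$$\frac{4s^2}{f^\star}\le\frac{2s}{k}\le\frac{5s}{\sqrt\alpha}.$$

**Proof of (b).** Put $\ell=\lceil\log k\rceil$, $q=k\ell$, and $\sigma=11s^2\ell$. Independently of $Z$ and of each other, draw uniformly random $u$-subsets $D_i\subseteq W_i$. For $X\subseteq W_i$, define

$$f_i(X)=\begin{cases}\min\{|X|,u\},&i\in Z,\\ \min\{|X|,\ u,\ \sigma+|X\setminus D_i|\},&i\notin Z.\end{cases}$$

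Each $f_i$ is the rank function of a truncated partition matroid. Hence $f(X)=\sum_if_i(X\cap W_i)$ is a matroid rank function. The reference objective is $f_0(X)=\sum_i\min\{|X\cap W_i|,u\}$.

Fix $X\subseteq W_i$. If $f_i(X)\ne\min\{|X|,u\}$, then $|X\cap D_i|>\sigma$ and $|X|<2u$. Since $u^2/b=s^2\ell$, this has probability at most

$$\binom{2u}{\sigma}\Big(\frac ub\Big)^\sigma\le\Big(\frac{2eu^2}{\sigma b}\Big)^\sigma=\Big(\frac{2e}{11}\Big)^\sigma\le2^{-\sigma}\le k^{-11s^2}.$$

By a union bound over the $m$ parts, a fixed value query distinguishes $f$ from $f_0$ with probability at most $k^{-s}$. Together with (iv), this allows us to apply Lemma 5 with $\varepsilon=k^{-s}$.

Let $A_0$ be the reference output, and suppose it is feasible in $M[g_0]$. It is stochastically independent of $Z$. By eq. (9), the set $J(A_0)$ meets $Z$ with probability at most $4sk/m=o(1)$.

If $J(A_0)$ misses $Z$, consider the following attack. For $i\notin J(A_0)$, delete all of $A_0\cap W_i$. For $i\in J(A_0)$, delete $A_0\cap(W_i\setminus D_i)$. Each deletion has at most $b$ elements, and the remaining value is at most $4s\sigma=44s^3\ell$.

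Thus, with probability $1-o(1)$, the output is infeasible or has value at most $44s^3\ell$. On the other hand, every attack on $W_Z$ leaves at least $u$ elements in each of its $k$ parts. So $f^\star\ge ku=2sk^2\ell$. Eq. (8) gives $\alpha\le6k^3\ell$ and $\ell\le\log\alpha$. Therefore

$$\frac{44s^3\ell}{f^\star}\le\frac{22s^2}{k^2}\le73s^2\Big(\frac{\log\alpha}{\alpha}\Big)^{2/3}.$$

Both claims follow with $C_d=73(6d+1)^2$. ∎

## Appendix E. Proof of Theorem 3

The three conditions on $\mathcal K$ are mutually exclusive and exhaustive.

*Case 1.* Let $P_m$ be the direct sum of $m$ copies of $U_{1,2}$. Its $t$-expansion is the direct sum of $m$ copies of $U_{t,2t}$. Every partition matroid is a minor of such an expansion for large enough $m$ and $t$. Since $\mathcal K$ omits a partition matroid, it omits $P_m$ for some fixed $m$.

Suppose a cyclic flat of $N\in\mathcal K$ had $m$ components that are not loops. Choose a circuit in each, restrict to the union of these circuits, and contract all but two elements of each. The result is $P_m$, a contradiction.

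Every component $K$ of a cyclic flat equals $\overline K$, because $\overline K$ is a connected subset of that flat. Thus each cyclic flat is the union of $\Lambda$ and fewer than $m$ connected flats. There are at most $(\operatorname{con}(N)+1)^{m-1}$ such unions, and they can be listed in polynomial time. Add them to $\mathcal G$, and apply Theorem 1.

*Case 2.* Theorem 1, with $\mathcal G$ the family of connected flats, gives the algorithms. The attack matroids in Theorem 2(2) belong to $\mathcal K$, so that theorem gives the bounds on all algorithms.

*Case 3.* Suppose an algorithm makes at most $Q(n)$ queries on $n$-element instances, where $Q$ is a polynomial. Choose $N\in\mathcal K$, on $n$ elements, with

$$\operatorname{con}(N)>n+2n\,(Q(n^4)+1).$$

Its $n^3$-expansion belongs to $\mathcal K$ and has $n^4$ elements. By Theorem 2(1), there is an instance with this attack matroid and $f^\star>0$ on which the algorithm obtains positive value with probability less than $1/2$. Hence it has no positive ratio. ∎
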